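# Difference-in-Differences with Two-Sided Endogenous Misclassification and Unrestricted Trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** We identify and estimate the average treatment effect on the treated (ATT) in difference-in-differences (DID) designs whose recorded treatment contains false positives and false negatives, both related to the outcome. Negi and Negi (2022) obtain a root-$N$ normal estimator under one-sided errors, linear trends and effects, and trivariate normality. Using the same single exclusion restriction, we reach that conclusion in a much larger model. Errors may be two-sided, covariates enter nonparametrically, and the reporting disturbance may follow a finite mixture. When the instrument moves a single reporting equation, six instrument values identify the ATT globally and five do not. Without false positives, five suffice and four do not. The estimator applies to panels and repeated cross sections, and in panels it attains the efficiency bound of the underlying moment model.

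## 1 Introduction

Recorded program participation can be wrong in two directions. Some recipients are listed as non-recipients, and some non-recipients are listed as recipients. When these mistakes are related to the shocks that move the outcome, a DID comparison of the recorded groups need not even have the sign of the ATT (Denteh and Kédagni, 2026).

Negi and Negi (2022, NN hereafter) address this with an instrument that affects classification only. Their main result, Theorem 2, is that a two-step estimator of the ATT is asymptotically normal. They assume that there are no false positives, that trends and effects are linear in the covariates, that participation follows a linear-index probit, and that all disturbances are jointly normal.

In this paper we relax all four restrictions. At each covariate value, the population is divided into latent reporting types. The way in which the recorded treatment rate varies with the instrument reveals the size of each type. The way in which its covariance with the outcome varies reveals each type's mean outcome. The only functional form we retain concerns the response of a type to the instrument.

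We make three contributions. The first is a global identification theorem with an explicit number of instrument values, which is minimal in the two leading cases (Theorem 1). The second is a root-$N$ normal estimator for both sampling schemes, with a consistent variance estimator and, in panels, an efficiency guarantee (Theorem 2). It covers designs without covariates, where NN's estimator does not exist. The third concerns instruments with too few values. If NN's first step is retained, a binary instrument is enough to dispense with their linear and normal outcome equation (Theorem 3).

Section 2 reviews earlier work. Section 3 sets up the design and recalls NN's model. Section 4 introduces reporting types and gives the identification result. Section 5 develops the estimator, and Section 6 concludes. Proofs are in the Appendix.

## 2 Related Literature

The study of a misclassified binary regressor goes back to Aigner (1973). Mahajan (2006) and Lewbel (2007) obtain point identification when the error is unrelated to the outcome given the truth. Ura (2018) permits differential errors and obtains bounds. Nguimkeu, Denteh and Tchernis (2019) obtain point identification under endogenous one-sided misreporting through the partial observability probit of Poirier (1980). NN carry this approach to DID, and their published version (Negi and Negi, 2025) remains one-sided and parametric.

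Among later DID papers, Denteh and Kédagni (2026) allow arbitrary two-sided errors and bound the ATT using several data sources. Augustin, Gutknecht and Liu (2025) treat errors in adoption dates. Outside DID, Denteh and Nguimkeu (2025) reduce two-sided errors to one-sided errors by partial validation, and Zhou and Tchetgen Tchetgen (2024) use a surrogate together with a proxy. Lee and Choi (2026) give doubly robust estimators when errors are one-sided and independent of the outcome given covariates. We know of no earlier root-$N$ result based on one reporting instrument that combines two-sided errors, outcome-dependent errors and nonparametric trends.

Several of our tools are borrowed. Follmann and Lambert (1991) relate identification of binary regression mixtures to the number of design points. Kalai, Moitra and Valiant (2010) count the zeros of combinations of normal densities by removing a common Gaussian factor. We extend their induction to the skewed densities that selection produces. Our separation condition resembles those of Ho and Nguyen (2019) for skew-normal mixtures, and our covariance restriction is a selection correction in the manner of Heckman (1979). The estimator combines the DID score of Sant'Anna and Zhao (2020), the optimal weighting of Chamberlain (1987), and cross-fitting as in Chernozhukov et al. (2018).

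## 3 DID with a Latent Treatment

Let $D^*$ be the true treatment, $D$ its recorded version, $X$ a vector of covariates and $Z$ a scalar instrument. Potential outcomes $Y_t(d)$ are integrable, and realized outcomes are $Y_0=Y_0(0)$ and $Y_1=Y_1(D^*)$. The target is $\tau=\mathbb E[Y_1(1)-Y_1(0)\mid D^*=1]$.

**Assumption 1 (Conditional parallel trends).** $\mathbb E[Y_1(0)-Y_0(0)\mid X,D^*]$ does not depend on $D^*$.

**Assumption 2 (Sampling).** We observe $N$ i.i.d. copies of $(Y,T,X,Z,D)$ under one of two schemes.

i) *Panel:* $T\equiv1$ and $Y=Y_1-Y_0$.

ii) *Repeated cross sections:* $Y=Y_T$, where $T\in\{0,1\}$ is nondegenerate and independent of $(X,D^*,Y_0,Y_1)$.

Write $\lambda_t=\mathbb P(T=t)$, $p(x)=\mathbb P(D^*=1\mid X=x)$, $\bar p=\mathbb P(D^*=1)$ and $y_{dt}(x)=\mathbb E[Y\mid X=x,D^*=d,T=t]$. Sums over $t$ run over the support of $T$. When $0<p(X)<1$, the usual DID argument gives, in both schemes,
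$$
\tau=\frac{\mathbb E[p(X)\tau(X)]}{\bar p},\qquad \tau(x)=\sum_t(2t-1)\{y_{1t}(x)-y_{0t}(x)\}.\tag{1}
$$

### 3.1 Would the Two-Step Estimator Suffice?

Let $R=(1,X)$. After reversing the signs of their disturbances and placing any further excluded variables in $X$, NN's model is
$$
D^*=1\{U\le R\gamma\},\qquad D=D^*\cdot1\{V\le R\alpha_X+\alpha_ZZ\}.\tag{2}
$$
For each value of $T$, the outcome $Y$ is linear in $(R,D^*R)$ plus an error $\xi$. The vector $(\xi,U,V)$ is centered normal and independent of $(X,Z,T)$. The variables $U$ and $V$ have unit variances and correlation $\rho$, and $\xi$ is uncorrelated with $U$. In a panel, NN estimate (2) by maximum likelihood and then regress $Y$ on $R$ and $\Phi(R\hat\gamma)R$, after centering the covariates.

This regression separates the effect from the trend only through the curvature of $\Phi$. If $X$ is absent or is one binary variable, the regressors are collinear. If the untreated trend contains an extra term $k\,\Phi(R\gamma)$, then Assumption 1 and $\tau$ are unaffected, but the probability limit of the estimator moves by $k$. Unrestricted trends therefore call for a different argument, even without false positives.

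## 4 Two-Sided Misclassification

### 4.1 Reporting Types

Let $F(\cdot,\cdot;\rho)$ be the standard bivariate normal distribution function. A *response curve* is a function
$$
G(z)=\frac{F(a,b(z);\rho)}{\Phi(a)},\qquad b(z)=g+\alpha z,\quad \alpha\ne0,\quad|\rho|<1.
$$
When $\rho=0$ this is the probit curve $\Phi(b(z))$, and we set $a=0$. The *index set* of $G$ is the set of affine functions $\{\pm b,\pm\tilde b\}$, where $\tilde b=(b-\rho a)/\sqrt{1-\rho^2}$.

Let $W$ be either $(X,T)$ or $(X,T,Y)$, at the researcher's choice. Every parameter in the next assumption, and the number of types, may be an arbitrary measurable function of $W$.

**Assumption 3 (Reporting types).** Given $W$, each unit has a latent type $C$ that determines $D^*$. There are between $1$ and $L$ *responsive* types, where $L$ is known. There is at most one *unresponsive* type, labelled $0$.

a. $\mathbb P(C=c\mid W,Z)=\pi_c>0$ and $\mathbb E[Y\mid W,Z,C=c]=\mu_c$.

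b. $\mathbb P(D=1\mid W,Z,C=c)=G_c(Z)$ and $\mathrm{Cov}(D,Y\mid W,Z,C=c)=\kappa_cK_c(Z)$. For a responsive type, $G_c$ is a response curve and $K_c=G_c'$. For the unresponsive type, $G_0\equiv\zeta\in[0,1]$ and $K_0\equiv1$.

c. Different responsive types have disjoint index sets.

d. Treated and untreated types are both present, and a specified one of the following rules holds.

- (R1) The treated types are the responsive types.
- (R2) The treated types are the responsive types with $\alpha_c>0$.
- (R3) There are exactly two types, and the treated one has the strictly larger $G_c(z_0)$ at a given point $z_0$.

Part (a) is the exclusion restriction. Part (b) permits endogenous misclassification. Part (c) rules out exact coincidences, such as two types with mirror-image indices, and is vacuous when $L=1$. A rule as in (d) is needed because otherwise the labels "treated" and "untreated" could be exchanged.

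Under (R1), the instrument does not move false positives, which are otherwise unrestricted. Under (R2), it improves accuracy in both groups. Rule (R3) is the monotonicity condition of Hausman, Abrevaya and Scott-Morton (1998) at one point, and it lets the instrument move each error rate in either direction.

**Proposition 1.** *Suppose that, given $(W,Z,C=c)$, the pair $(U,V)$ is standard bivariate normal with correlation $\rho$, conditioned on $U\le a$. Suppose also that $D=1\{V\le g+\alpha Z\}$ and that the conditional mean of $Y$ given $(U,V)$ is affine in $V-\rho U$, with all coefficients depending only on $W$. Then type $c$ satisfies Assumption 3(b) and the mean restriction in 3(a). In particular, NN's model with $\alpha_Z\neq0$ and $|\rho|<1$ satisfies Assumption 3 with $W=(X,T)$, $L=1$, rule (R1) and $\zeta=\kappa_0=0$.*

Three examples show what is gained.

1. Let $D^*=1\{U\le a\}$ and $D=1\{V\le g_{D^*}+\alpha Z\}$, with $(U,V)$ bivariate normal and $g_1\ne g_0$. This describes an instrument, such as a political connection, that helps both groups to be recorded as treated. The untreated form a responsive type with parameters $(-a,-\rho)$, and part (c) holds automatically.
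2. Within a treatment group, $(Y,V)$ may follow any finite mixture of bivariate normal laws, subject to (c) and (d). Each component is a type with $\rho=0$. Such mixtures are weakly dense among all bivariate laws.
3. If $W$ includes $Y$, the restrictions on the outcome hold trivially with $\mu_c=Y$ and $\kappa_c=0$. The parameters of the response curves may then depend on the outcome in any way.

### 4.2 Identification

Let $\eta$ collect the weights $\pi_c$ and the parameters of the curves $G_c$. Let $\omega$ collect the $\mu_c$ and $\kappa_c$, and put $\theta=(\eta,\omega)$. Define
$$
r(z)=\sum_c\pi_cG_c(z),\qquad r_Y(z)=\sum_c\pi_c\{\mu_cG_c(z)+\kappa_cK_c(z)\}.
$$
Let $M=(D,\,DY,\,(1-D)Y)'$, and let $M^*$ be the same vector with $D^*$ in place of $D$. Assumption 3 gives
$$
\mathbb E[M\mid W,Z]=m(Z,\theta(W)),\qquad m(z,\theta)=\Big(r(z),\ r_Y(z),\ \sum_c\pi_c\mu_c-r_Y(z)\Big)',\tag{3}
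$$
$$
\mathbb E[M^*\mid W]=h(\theta(W)),\qquad h(\theta)=\Big(\sum_{\text{treated}}\pi_c,\ \sum_{\text{treated}}\pi_c\mu_c,\ \sum_{\text{untreated}}\pi_c\mu_c\Big)'.\tag{4}
$$
The required number $J$ of instrument values depends on the version of the model that is maintained.

| Maintained model | $J$ |
|---|---|
| One-sided: $L=1$, with an unresponsive type having $\zeta=\kappa_0=0$ | $5$ |
| Two-sided, $L=1$ | $6$ |
| Two-sided, any $L$, all $\rho_c=0$ | $4L$ |
| Two-sided, any $L$, unrestricted $\rho_c$ | $4^L(2L-1)+2$ |

**Theorem 1 (Global identification).** *Let Assumptions 1–3 hold.*

*(i) If the support of $Z$ given $W$ almost surely has at least $J$ points, then $\theta(W)$ is identified up to the numbering of types, and $\tau$ is identified.*

*(ii) The first two values of $J$ are minimal. For any five real numbers, there are two populations with $L=1$ and with $Z$ supported on those numbers that have the same observed distribution and different values of $\tau$. The same is true of the one-sided model and any four numbers.*

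Part (i) holds at every admissible parameter and for every placement of the instrument values, so no large support is needed. Its proof also shows that five values of the excluded variable globally identify Poirier's partial observability probit within a covariate cell, apart from the redundant parameter $a$ when $\rho=0$.

## 5 Three-Step Solution

A *configuration* specifies the types present, their treatment status, and which of them have $\rho_c=0$. Within a configuration, $\theta$ is a Euclidean vector once we delete one weight and all coordinates that are fixed by the configuration or the maintained model. The symbol $\nabla$ denotes the Jacobian in these coordinates.

**Assumption 4 (Overlap and compactness).**

a. Given $W$, the instrument has a density $e(z\mid W)$ with respect to a known probability measure $\nu$. This density is bounded above and away from zero. The support of $\nu$ is bounded and has at least $J$ points.

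b. $\theta(W)\in\Theta$, where $\Theta$ is known and consists of one compact, possibly empty, set of admissible parameters for each configuration.

c. $\mathbb E[Y^4\mid W,Z]$ is bounded.

The true configuration need not be known. Compactness does require nonzero values of $\rho_c$ to be bounded away from zero. By Proposition 1, each NN population with bounded covariates lies in such a set $\Theta$.

Fix a symmetric $3\times3$ weight matrix $A(w,z)$ with eigenvalues bounded above and away from zero. With derivatives evaluated at $\theta(w)$, define
$$
\mathcal I(w)=\int\nabla m'A\,\nabla m\;e\,d\nu,\qquad \Lambda(w,z)=\nabla h\;\mathcal I(w)^{-1}\,\nabla m'A,
$$
$$
H=h(\theta(W))+\Lambda(W,Z)\{M-m(Z,\theta(W))\}.\tag{5}
$$
The vector $H=(H_1,H_2,H_3)'$ has the same mean given $W$ as the unobserved $M^*$. We use it in place of $M^*$ in the DID score
$$
\Psi(H)=H_1\tau(X)+\frac{2T-1}{\lambda_T}\left[H_2-H_1y_{1T}(X)-\frac{p(X)}{1-p(X)}\big\{H_3-(1-H_1)y_{0T}(X)\big\}\right].
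$$

Split the sample into a fixed number of folds, at least two, whose sizes differ by at most one. For each fold, use only the other folds to do the following.

1. Estimate $B(w,z)=\mathbb E[M\mid W=w,Z=z]$, $e$ and $A$.
2. Let $\hat\theta(w)$ be a measurable minimizer of $\int|\hat B(w,z)-m(z,\theta)|^2d\nu(z)$ over $\Theta$. Substitute $(\hat\theta,\hat e,\hat A)$ into $\mathcal I$, $\Lambda$ and (5).
3. Estimate $p$ and $y_{dt}$, estimate $\lambda_t$ by a sample frequency, and substitute these into $\tau(\cdot)$ and $\Psi$.

Evaluating these functions on the held-out observations gives $\hat H_i$ and $\hat\Psi_i$. We set
$$
\hat\tau=\frac{\sum_i\hat\Psi_i}{\sum_i\hat H_{1i}},\qquad \hat\Omega=\frac{N^{-1}\sum_i(\hat\Psi_i-\hat\tau\hat H_{1i})^2}{(N^{-1}\sum_i\hat H_{1i})^2}.
$$
Below, $\|\cdot\|$ is the $L^2$ norm over a new observation.

**Assumption 5 (Preliminary estimators).** The errors $\|\hat B-B\|$, $\|\hat p-p\|$ and $\|\hat y_{dt}-y_{dt}\|$ are $o_p(N^{-1/4})$. Moreover,
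$$
\|\hat e-e\|+\|\hat A-A\|=o_p(1),\qquad \|\hat B-B\|\,\|\hat e-e\|=o_p(N^{-1/2}).
$$
The $\hat y_{dt}$ are uniformly bounded. The functions $\hat e$ and $1-\hat p$, and the eigenvalues of the symmetric matrix $\hat A$, are uniformly bounded above and away from zero.

When $W=(X,T)$, the estimates $\hat p$ and $\hat y_{dt}$ can be read off $h(\hat\theta)$, and by (A.4) below they inherit the rate of $\hat B$. With $A=I$, Assumption 5 then involves only a regression and a conditional density of observed variables. Truncated cell averages satisfy it when $(W,Z)$ has finite support. With continuous variables, it is the familiar requirement of smoothness exceeding half the dimension. When $W$ includes $Y$, Step 3 regresses $h(\hat\theta(W))$ on $(X,T)$.

**Theorem 2 (Asymptotic distribution of the three-step estimator).** *Let Assumptions 1–5 hold, and put $\psi=\{\Psi(H)-\tau H_1\}/\bar p$ and $\Omega=\mathbb E\psi^2$.*

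*(i) In panels and in repeated cross sections,*
$$
\sqrt N(\hat\tau-\tau)=\frac1{\sqrt N}\sum_{i=1}^N\psi_i+o_p(1)\ \xrightarrow{d}\ N(0,\Omega),\qquad \hat\Omega\xrightarrow{p}\Omega .
$$

*(ii) In a panel, suppose that $\Sigma=\mathrm{Var}(M\mid W,Z)$ has eigenvalues bounded away from zero, that $\theta(W)$ is bounded away from the boundary of $\Theta$, and that $A=\Sigma^{-1}$. Then no estimator that is regular in the conditional moment model (3) has asymptotic variance below $\Omega$.*

The theorem requires neither a nonzero effect nor variation in the propensity score.

**Instruments with fewer values.** By Theorem 1(ii), further structure is needed below five values. NN's first step supplies it. Take $W=(X,T)$ and the one-sided model, and suppose that $\eta(w)=\eta(w;\beta)$ is generated by (2):
$$
(\pi_1,\alpha,g,a,\rho)=(\Phi(R\gamma),\ \alpha_Z,\ R\alpha_X,\ R\gamma,\ \rho),\qquad\beta=(\gamma,\alpha_X,\alpha_Z,\rho).
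$$
Here all five coordinates are kept, even if $\rho=0$. In Step 2, set $\hat\eta(w)=\eta(w;\hat\beta)$ and minimize over $\omega=(\mu_0,\mu_1,\kappa_1)$ only. Compute $\mathcal I$ and $\Lambda$ with derivatives in $\omega$ only. Let $v(X,T)$ be the coefficient vector of $H$ in the affine function $\Psi(H)-\tau H_1$.

**Theorem 3 (Binary instrument).** *In this setting, let $X$ be bounded, $\alpha_Z\ne0$ and $|\rho|<1$. Let Assumptions 1–5 hold with $J=2$ and with the known compact set restricting $\omega$ only. Suppose that $\hat\beta$ is asymptotically linear with a mean-zero, square-integrable influence function $\chi$. Then, in both sampling schemes,*
$$
\sqrt N(\hat\tau-\tau)\xrightarrow{d}N\big(0,\ \mathbb E(\psi+\Gamma\chi)^2\big),\qquad \Gamma=\mathbb E\big[v'(\nabla_\eta h-\Lambda\nabla_\eta m)\nabla_\beta\eta\big]/\bar p .
$$

NN's argument also relies on a root-$N$ normal first-step likelihood estimator. Theorem 3 keeps that step and leaves trends and effects unrestricted.

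## 6 Conclusion

One instrument for misclassification supports root-$N$ inference on the ATT when errors are two-sided and endogenous and trends are nonparametric. With one responsive type, the number of instrument values needed is exactly six, or five without false positives.

The results have limits. They rely on the assumed family of response curves, and the estimation theory adds overlap, compactness and rate conditions. We have not shown that the last two entries in the table are minimal in general. When NN's parametric model is correct, their estimator may be more precise than ours. We have not studied finite-sample performance, which may be poor when the instrument has a narrow range.

# Appendix

## A Proofs

**Proof of Proposition 1.** Condition on $(W,Z,C=c)$. Write $V=\rho U+s\epsilon$, where $s=\sqrt{1-\rho^2}$ and $\epsilon$ is standard normal and independent of $U$. The density of $V$ is
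$$
f(b)=\frac1s\,\mathbb E\,\phi\Big(\frac{b-\rho U}{s}\Big)=\frac{\phi(b)}{\Phi(a)}\,\Phi\Big(\frac{a-\rho b}{s}\Big).\tag{A.1}
$$
Thus $\mathbb P(D=1)=G(Z)$ and $G'(z)=\alpha f(b(z))$. By hypothesis, $\mathbb E[Y\mid U,V]=\mu+k\epsilon$ for some $\mu$ and $k$. Hence $\mathbb EY=\mu$ and
$$
\mathrm{Cov}(D,Y)=k\,\mathbb E\big[\epsilon\,1\{\epsilon\le(b(Z)-\rho U)/s\}\big]=-ksf(b(Z))=-(ks/\alpha)\,G'(Z).
$$
In NN's model, $\mathbb E[\xi\mid U,V]$ is linear in $(U,V)$ and uncorrelated with $U$, so it is a multiple of $V-\rho U$. The treated therefore form a responsive type with $\pi_1=\Phi(R\gamma)$. The untreated have $D=0$ and a mean outcome free of $Z$. ∎

### Three lemmas

Let $S(f)$ be the supremum of the number of sign changes in $f(z_1),\dots,f(z_n)$ over all finite increasing sequences, ignoring zeros. We use two facts.

- (F1) If $f_n\to f$ pointwise, then $S(f)\le\liminf S(f_n)$. This follows from the definition.
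- (F2) Convolving a bounded measurable function with a normal density does not increase $S$. This is the variation diminishing property of the Gaussian kernel (Karlin, 1968, Chapter 5).

Consider the density of $x_0+x_1U+\sigma\epsilon$. Here $\sigma>0$, $U$ is standard normal conditioned on $U\le a$, and $\epsilon$ is an independent standard normal. Call this density a *skew term* if $x_1\ne0$ and a *normal term* if $x_1=0$. For a response curve, $|G'|$ is the density of $(\rho U+s\epsilon-g)/\alpha$. It is therefore a skew term if $\rho\ne0$ and a normal term otherwise.

**Lemma 1.** *A linear combination of $k$ skew terms and $j$ normal terms, with $k+j\ge1$, has at most*
$$
\bar n(k,j)=2^k(k+2j-1)-1\{j\ge1\}
$$
*sign changes.*

*Proof.* We use induction on $(k,j)$ in lexicographic order. The case $k+j=1$ is clear. Let $k+j\ge2$. By (F1), we may assume that the coefficients are nonzero and the values of $\sigma$ are distinct. Let $\sigma_0$ be the smallest of them.

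The combination is the convolution of the $N(0,\sigma_0^2)$ density with the combination obtained by replacing each $\sigma^2$ by $\sigma^2-\sigma_0^2$. In the latter, one term degenerates and all the others keep their kind.

Suppose that the degenerate term is skew. It becomes the density of $x_0+x_1U$, which is a multiple of a normal density on a half-line and is zero elsewhere. On that half-line, the new combination agrees with a combination of $k-1$ skew and $j+1$ normal terms. On the complement, it agrees with one of $k-1$ skew and $j$ normal terms. Its number of sign changes is therefore at most
$$
\bar n(k-1,j+1)+\bar n(k-1,j)+1=\bar n(k,j),
$$
and (F2) gives the claim.

Suppose instead that the degenerate term is normal. It becomes a point mass. Replace the point mass by a uniform density on a short interval. The other terms are bounded, so the sum has constant sign on a sufficiently short interval. It thus has at most $\bar n(k,j-1)+2$ sign changes. This is at most $\bar n(k,j)$, because $\bar n(k,j)-\bar n(k,j-1)$ equals $2^{k+1}$ when $j\ge2$, and equals $2^{k+1}-1\ge3$ when $j=1$. Apply (F2), shrink the interval, and apply (F1). ∎

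**Lemma 2.** *Let $f\not\equiv0$ be real analytic on $\mathbb R$ with $S(f')\le n$. Then $f$ has at most $n+1$ zeros. The bound falls by one for each of $\pm\infty$ at which $f$ tends to zero.*

*Proof.* Between two zeros, $f'$ takes both signs. The same is true between a zero and an infinite endpoint at which $f$ tends to zero. Disjoint intervals contribute separate sign changes. ∎

The third lemma is a classical argument of Liouville type (compare Rosenlicht, 1972).

**Lemma 3.** *Let $q$ range over real polynomials of degree at most two with $q(0)=0$, and let $\ell$ range over affine functions with positive slope. The functions $e^q$ and $e^q\Phi(\ell)$ are linearly independent over the rational functions.*

*Proof.* The functions $e^q$ are independent, as is seen by comparing growth at $+\infty$. Let $\mathcal E$ be their span. It is closed under products and derivatives, and it contains each $\phi(\ell)$.

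Suppose that $\sum_{i=1}^kR_ie^{q_i}\Phi(\ell_i)+E=0$, where $E\in\mathcal E$, the $R_i$ are nonzero rational functions, the pairs $(q_i,\ell_i)$ are distinct, and $k\ge1$ is minimal. After division we may take $R_1e^{q_1}=1$. Differentiation removes $\Phi(\ell_1)$, so minimality forces every $R_ie^{q_i}$ to be a constant $c_i$. Hence every $q_i$ is zero, the $\ell_i$ are distinct, and
$$
\sum_ic_i\ell_i'\phi(\ell_i)+E'=0.
$$
The polynomials $\ell_i^2$ are distinct modulo constants. Collecting the rational multiples of $\phi(\ell_1)$ gives $\ell_1'+P'-\ell_1\ell_1'P=0$ for some rational $P$. A pole of $P$ would produce an uncancelled pole of higher order in $P'$, so $P$ is a polynomial. If $P\neq0$, the left side has positive degree. If $P=0$, it equals $\ell_1'\ne0$. Both cases are contradictory. ∎

### Identification

**Proof of Theorem 1(i).** Fix $w$. A dot denotes a directional derivative in the parameters within a configuration.

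*Step 1: the function $r$ on $\mathbb R$ determines $\eta$.* By (A.1), a responsive type contributes to $r'$ the summand
$$
\pi_cG_c'=\mathrm{sign}(\alpha_c)\,e^{Q_c}\Phi(\ell_c),\qquad e^{Q_c}=\frac{\pi_c|\alpha_c|\phi(b_c)}{\Phi(a_c)},\qquad \ell_c=\frac{a_c-\rho_cb_c}{\sqrt{1-\rho_c^2}}.
$$
Given the sign, the parameters are smooth functions of $(Q_c,\ell_c)$. Indeed, the two nonconstant coefficients of $Q_c$ give $(\alpha_c,g_c)$. The slope of $\ell_c$ then gives $\rho_c$, its intercept gives $a_c$, and the constant of $Q_c$ gives $\pi_c$.

By Assumption 3(c), the $Q_c$ are distinct modulo constants. Lemma 3 and the identity $\Phi(-\ell)=1-\Phi(\ell)$ then show that $r'$ determines the unordered collection of triples $(\mathrm{sign}(\alpha_c),Q_c,\ell_c)$. This determines all the responsive types. The remaining weight is $\pi_0$, and if it is positive then $r$ determines $\zeta$. Assumption 3(d) determines which types are treated.

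*Step 2: $\dot r\equiv0$ implies $\dot\eta=0$.* We have
$$
\dot r'=\sum_{c\ \text{responsive}}\mathrm{sign}(\alpha_c)\,e^{Q_c}\{\dot Q_c\Phi(\ell_c)+\dot\ell_c\phi(\ell_c)\},
$$
where $\ell_c=\dot\ell_c=0$ for types with $\rho_c=0$. Since $b_c^2+\ell_c^2=a_c^2+\tilde b_c^2$, the function $e^{Q_c}\phi(\ell_c)$ is a nonzero multiple of $\phi(\tilde b_c)$. When $\rho_c\ne0$, the slopes of $b_c$ and $\tilde b_c$ differ in absolute value. Together with Assumption 3(c), this shows that the terms in the display have distinct exponents modulo constants.

Lemma 3 now gives $\dot Q_c=\dot\ell_c=0$ for every $c$. By the smooth inversion in Step 1, all parameters of the responsive types have zero derivative. Then $\dot\pi_0=0$, and finally $\dot\zeta=0$.

*Step 3: $J$ points suffice.* Let $r$ and $\tilde r$ come from two admissible parameters. Then $(r-\tilde r)'$ is a combination of at most $2L$ skew or normal terms. A normal term is a pointwise limit of skew terms. Lemma 1 and (F1) therefore bound the number of sign changes by
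$$
n=\bar n(2L,0)=4^L(2L-1).
$$
If all $\rho_c=0$, the bound is $n=\bar n(0,2L)=4L-2$. The same bounds hold for $\dot r'$, which is a pointwise limit of multiples of such differences. By Lemma 2, each of $r-\tilde r$ and $\dot r$ vanishes identically if it has $n+2$ zeros. This gives the last three rows of the table.

In the one-sided model, $n=4$ and $r=\pi_1G_1$ is strictly monotone. Two such functions that agree at two points are monotone in the same direction, so they tend to zero at the same infinite endpoint. Differentiating the formula for $G$ shows that $\dot G\to0$ at both endpoints, so $\dot r$ also tends to zero where $r$ does. By Lemma 2, five zeros suffice.

Steps 1 and 2 now show that the values of $r$ at any $J$ points determine $\eta$, and that the derivative of these values in $\eta$ is injective.

*Step 4: outcomes.* Given $\eta$, the last two components of $m$ are linear in $\omega$. Suppose that they vanish at $J$ points for some $\omega=(\mu_c,\kappa_c)_c$. Then $\sum_c\pi_c\mu_c=0$, so
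$$
\dot\pi_c=\pi_c\mu_c,\qquad \dot g_c=\alpha_c\kappa_c,\qquad\dot\zeta=\kappa_0,
$$
with the other coordinates held fixed, is a direction within the configuration. For this direction, $\dot r=r_Y$. Step 3 forces the direction to be zero, and hence $\omega=0$.

The Jacobian of $m$ is block triangular in $(\eta,\omega)$. We have therefore shown that, for any distinct $z_1,\dots,z_J$,
$$
\theta\mapsto(m(z_j,\theta))_{j\le J}\ \text{ is injective up to numbering and has an injective derivative.}\tag{A.2}
$$
By continuity in $z$, equation (3) identifies $m(\cdot,\theta(w))$ on the conditional support of $Z$. Thus $\theta(W)$ is identified. Averaging (4) gives
$$
\mathbb E[h(\theta(W))\mid X,T]=\big(p,\ p\,y_{1T},\ (1-p)\,y_{0T}\big)',\tag{A.3}
$$
and (1) identifies $\tau$. ∎

**Proof of Theorem 1(ii).** Take a panel without covariates and with $W$ constant. Let the treated be responsive with $\rho\ne0$, and let the untreated be unresponsive with $\zeta\in(0,1)$. Then $r=(1-\pi_1)\zeta+\pi_1G_1$.

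Consider a nonzero direction in $(\zeta,\alpha,g,a,\rho)$, holding $\pi_1$ fixed. By Steps 2 and 3, $\dot r\not\equiv0$ and $S(\dot r')\le4$. Moreover, $\dot r$ has the same limit $(1-\pi_1)\dot\zeta$ at both infinite endpoints. If this limit is zero, Lemma 2 allows at most three zeros.

Suppose that the limit is positive and that there are five zeros. Then $\dot r'$ is negative somewhere before the first zero and positive somewhere after the last, and it has at least four sign changes in between. A sign sequence that starts negative and ends positive has an odd number of changes. Hence $S(\dot r')\ge5$, a contradiction. A negative limit is symmetric.

The Jacobian of $(r(z_1),\dots,r(z_5))$ in $(\zeta,\alpha,g,a,\rho)$ is therefore nonsingular. By the implicit function theorem, $\pi_1$ can be moved slightly while these five values stay fixed. In the one-sided model, the bound of three zeros gives the same conclusion for four points and the parameters $(\alpha,g,a,\rho)$.

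Now let $Y$ be binary, with distinct $\mu_0,\mu_1\in(0,1)$ and $\kappa_0=\kappa_1=0$. As $\pi_1$ moves, keep $\mu_1$ and $\kappa_1$ fixed, and adjust $\mu_0$ to preserve $\mathbb EY$. We have
$$
r_Y=\mu_1r+(1-\pi_1)\{(\mu_0-\mu_1)\zeta+\kappa_0\},
$$
so $\kappa_0$ can be adjusted to preserve $r_Y$ at the given points. When $\zeta=0$, no adjustment is needed. For small moves, these means and covariances still define probability distributions for the binary pair $(Y,D)$ within each type.

Because $Y$ is binary, $m$ determines the law of $(Y,D)$ given $Z$. That law is thus unchanged. In each population, set $Y_0=0$ and give $Y_1(0)$ the mean $\mu_0$ among the treated, so that Assumption 1 holds. Then
$$
\tau=\mu_1-\mu_0=\frac{\mu_1-\mathbb EY}{1-\pi_1},
$$
which changes with $\pi_1$. ∎

### Estimation

**Proof of Theorem 2(i).** We condition on the training sample of one fold. The symbol $\lesssim$ hides constants that do not depend on $N$ or $w$, and $\|\cdot\|_\nu$ is the $L^2(\nu)$ norm in $z$. Renumbering the types leaves $m$, $h$ and $\Lambda$ unchanged, so we may take $\Theta$ to be closed under renumbering.

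*Step 1: stable inversion.* Within a configuration, let $d(\theta,\theta')$ be the Euclidean distance, minimized over numberings and capped at one. Across configurations, let $d=1$. We claim that
$$
d(\theta,\theta')\lesssim\|m(\cdot,\theta)-m(\cdot,\theta')\|_\nu\qquad\text{on }\Theta.
$$
Otherwise there are convergent sequences $\theta_n$ and $\theta_n'$ along which the ratio of the right side to the left tends to zero. By (A.2), their limits coincide after renumbering, so the two sequences eventually share a configuration. A subsequence of $(\theta_n-\theta_n')/|\theta_n-\theta_n'|$ then converges to a unit vector that $\nabla m$ annihilates on the support of $\nu$. This contradicts (A.2).

Put $d_N(w)=d(\hat\theta(w),\theta(w))$. By the definition of $\hat\theta$, we have $\|m(\cdot,\hat\theta)-m(\cdot,\theta)\|_\nu\le2\|\hat B-B\|_\nu$. Since $e$ is bounded below,
$$
\|d_N\|\lesssim\|\hat B-B\|.\tag{A.4}
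$$
By (A.2) and compactness, the eigenvalues of $\int\nabla m'\nabla m\,d\nu$ are bounded away from zero on $\Theta$. The same is therefore true of $\mathcal I$ and $\hat{\mathcal I}$. Consequently $\Lambda$ and $\hat\Lambda$ are bounded, and
$$
|\hat\Lambda-\Lambda|\lesssim d_N+\|\hat e-e\|_\nu+\|\hat A-A\|_\nu+|\hat A-A|.\tag{A.5}
$$
Here and in the next step, smoothness on a neighborhood of $\Theta$ gives the bound when $d_N$ is small, and boundedness gives it otherwise.

*Step 2: bias of $\hat H$.* By (3),
$$
\mathbb E[\hat H\mid W]-h(\theta)=h(\hat\theta)-h(\theta)+\int\hat\Lambda\,\{m(z,\theta)-m(z,\hat\theta)\}\,e\,d\nu .\tag{A.6}
$$
Replacing $e$ by $\hat e$ changes the right side by $O(d_N\|\hat e-e\|_\nu)$. By construction,
$$
\int\hat\Lambda\,\nabla m(z,\hat\theta)\,\hat e\,d\nu=\nabla h(\hat\theta).
$$
The linear terms of a Taylor expansion at $\hat\theta$ therefore cancel, and
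$$
|\mathbb E[\hat H\mid W]-h(\theta)|\lesssim d_N^2+d_N\|\hat e-e\|_\nu.\tag{A.7}
$$
By (A.4), the Cauchy–Schwarz inequality and Assumption 5, the right side has expectation $o_p(N^{-1/2})$.

*Step 3: bias of the score.* Compactness keeps $p$ away from zero and one. Let $o=p/(1-p)$ and $\hat o=\hat p/(1-\hat p)$. From (1), (A.3) and the independence of $T$ and $X$,
$$
\mathbb E\hat\Psi(h(\theta))-\tau\bar p=\sum_t(2t-1)\,\mathbb E\left[\Big(\frac{\lambda_t}{\hat\lambda_t}-1\Big)p\,(y_{1t}-\hat y_{1t})-\Big(\frac{\lambda_t\hat o}{\hat\lambda_t}-o\Big)(1-p)(y_{0t}-\hat y_{0t})\right].\tag{A.8}
$$
Each term is a product of two errors, so the sum is $o_p(N^{-1/2})$.

The map $H\mapsto\hat\Psi(H)-\tau H_1$ is affine. Its coefficients are functions of $(X,T)$ that are uniformly bounded with probability tending to one. Combining (A.7) and (A.8) gives
$$
\mathbb E[\hat\Psi(\hat H)-\tau\hat H_1]=o_p(N^{-1/2}).
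$$
The same identities at the true values give $\mathbb E\psi=0$.

*Step 4: conclusion.* Let $\varepsilon=M-m(Z,\theta)$. Then
$$
\hat H-H=h(\hat\theta)-h(\theta)+\hat\Lambda\{m(Z,\theta)-m(Z,\hat\theta)\}+(\hat\Lambda-\Lambda)\varepsilon .
$$
The conditional second moment of $\varepsilon$ is bounded, so (A.4) and (A.5) give $\|\hat H-H\|=o_p(1)$. The coefficients of $\hat\Psi$ converge in $L^2$, and $\mathbb E[|H|^2\mid W]$ is bounded. Hence
$$
\|\hat\Psi(\hat H)-\tau\hat H_1-\bar p\psi\|=o_p(1).
$$
Step 3 and Chebyshev's inequality, applied conditionally within each fold, yield
$$
\frac1{\sqrt N}\sum_i(\hat\Psi_i-\tau\hat H_{1i})=\frac{\bar p}{\sqrt N}\sum_i\psi_i+o_p(1).
$$
Also $N^{-1}\sum_i\hat H_{1i}\to\bar p$ in probability. This proves the expansion, and the central limit theorem gives normality.

Finally, the same $L^2$ bounds, Markov's inequality and the consistency of $\hat\tau$ give $N^{-1}\sum_i(\hat\Psi_i-\hat\tau\hat H_{1i}-\bar p\psi_i)^2=o_p(1)$. Thus $\hat\Omega\to\Omega$ in probability. ∎

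**Proof of Theorem 2(ii).** On the model (3), the functional $\tau$ is defined by (A.3) and (1). We may assume $\Omega>0$. Put $\psi_0=\mathbb E[\psi\mid W]$ and $k(W)=\mathcal I^{-1}\nabla h'v/\bar p$. Both are bounded, and
$$
\psi=\psi_0+\varepsilon'\Sigma^{-1}\nabla m\,k,\qquad\Omega=\mathbb E\psi_0^2+\mathbb E[k'\mathcal Ik].
$$
Let $\varepsilon_n$ be $\varepsilon1\{|\varepsilon|\le n\}$ minus its mean given $(W,Z)$, and let $\Sigma_n=\mathbb E[\varepsilon\varepsilon_n'\mid W,Z]$. By Assumption 4(c), $\Sigma_n\to\Sigma$ uniformly. For a large fixed $n$ and small $|u|$, define
$$
d\mathbb P_u=(1+u\psi_0)\Big(1+\varepsilon_n'\Sigma_n^{-1}\{m(Z,\theta+uk)-m(Z,\theta)\}\Big)\,d\mathbb P .
$$
This is a probability measure, and $\mathbb E_u[M\mid W,Z]=m(Z,\theta+uk)$. It is thus a smooth submodel of (3). Its score is $S_n=\psi_0+\varepsilon_n'\Sigma_n^{-1}\nabla m\,k$, which tends to $\psi$ in $L^2$ as $n\to\infty$.

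Apply (A.8) under $\mathbb P_u$, with the $\mathbb P$-values of $p$ and $y_{dt}$ in the role of the estimates. These differ from their $\mathbb P_u$-values by $O(u)$, uniformly. Hence
$$
\mathbb E_u\Psi(h(\theta+uk))-\tau_u\,\mathbb E_uh_1(\theta+uk)=O(u^2).
$$
Differentiating at zero gives
$$
\frac{d\tau_u}{du}\Big|_{u=0}=\mathbb E\psi_0^2+\frac{\mathbb E[v'\nabla h\,k]}{\bar p}=\Omega .
$$
By the convolution theorem (van der Vaart, 1998, Theorem 25.20), the limit variance of a regular estimator is at least the squared derivative of the target divided by the information, in every smooth submodel. Here that ratio is $\Omega^2/\mathbb ES_n^2$, which tends to $\Omega$. ∎

**Proof of Theorem 3.** The density $f$ in (A.1) is strictly log-concave. Therefore
$$
\frac{\int_{-\infty}^bf(x)\,dx}{f(b)}=\int_0^\infty\frac{f(b-x)}{f(b)}\,dx
$$
is strictly increasing in $b$. It follows that $G_1$ and $G_1'$ are linearly independent on any two points. Given $\eta$, the linear map from $\omega$ to the last two components of $m$ at two instrument values is thus injective.

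With probability tending to one, all values of $\hat\eta(w)$ lie in a fixed compact set on which $0<\pi_1<1$, $\alpha\neq0$ and $|\rho|<1$. On that set the linear map is uniformly injective and $m$ is smooth. Comparing the objective in Step 2 of the estimator at $\hat\omega$ and at $\omega$ gives
$$
d_N:=|\hat\theta-\theta|\lesssim\|\hat B-B\|_\nu+|\hat\beta-\beta|.
$$
The bound (A.5) holds as before.

In the expansion of (A.6), only the linear terms in $\omega$ now cancel. This leaves
$$
\mathbb E[\hat H\mid W]-h(\theta)=\Big(\nabla_\eta h(\hat\theta)-\int\hat\Lambda\,\nabla_\eta m(z,\hat\theta)\,\hat e\,d\nu\Big)(\hat\eta-\eta)+O\big(d_N^2+d_N\|\hat e-e\|_\nu\big).
$$
The matrix in parentheses is bounded and converges in $L^2$ to its population value. Also $\hat\eta-\eta=\nabla_\beta\eta\,(\hat\beta-\beta)+O_p(N^{-1})$, uniformly in $w$. Together with (A.8), this gives
$$
\mathbb E[\hat\Psi(\hat H)-\tau\hat H_1]=\bar p\,\Gamma(\hat\beta-\beta)+o_p(N^{-1/2})
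$$
in each fold.

The folds have equal sizes up to one observation, so the average over folds of $\hat\beta-\beta$ is $N^{-1}\sum_i\chi_i+o_p(N^{-1/2})$. The argument in Step 4 of the proof of Theorem 2(i) then yields
$$
\sqrt N(\hat\tau-\tau)=\frac1{\sqrt N}\sum_i(\psi_i+\Gamma\chi_i)+o_p(1),
$$
and the central limit theorem completes the proof. ∎
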